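\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}

\title{Nearly Optimal Over-parameterization for Exponential Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exponential function is the nonlinearity behind attention, and the two-layer network $F(W,x)=\sum_{r=1}^m a_r\exp(\langle w_r,x\rangle)$ is a basic model for studying how it trains. Gao, Mahadevan and Song showed that gradient descent fits $n$ data points when $m\geq\lambda^{-2}n^{2+o(1)}$, where $\lambda$ is the minimum eigenvalue of the neural tangent kernel.

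For the same network, initialization and algorithm, we prove that
\[
m\geq (n+\sqrt{n/\lambda})\cdot(n/(\lambda\delta))^{o(1)}
\]
neurons suffice with probability $1-\delta$. The number of iterations needed for loss $\epsilon$ drops from $\lambda^{-2}n^{2+o(1)}\log(n/\epsilon)$ to $O(\lambda^{-1}n\log(n/\epsilon))$.

In the width, the exponent $1$ of $n$ and the exponent $1/2$ of $1/\lambda$ are both optimal. In particular, we construct twelve points in the plane on which gradient descent with $m=\lambda^{-1/2+o(1)}$ neurons stays at essentially its initial loss forever.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

A sufficiently wide neural network can be trained to zero loss by gradient descent, although the loss is not convex \cite{jgh18,dzps19,sy19,os20,mosw22}. For worst-case data, the required width $m$ is measured by two parameters: the number $n$ of data points and the minimum eigenvalue $\lambda$ of the neural tangent kernel (NTK).

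Motivated by the attention mechanism of large language models, Gao, Mahadevan and Song \cite{gms23} studied this question for the exponential activation. Their main theorem uses $\lambda^{-2}n^{2+o(1)}$ neurons and $\lambda^{-2}n^{2+o(1)}\log(n/\epsilon)$ iterations. The factor $\lambda^{-2}$ can be much the larger one. A single pair of nearby inputs makes $\lambda$ small, and for smooth activations so does low-dimensional data \cite{psg20}. This leads to the following question.
\begin{center}
{\it How many neurons does exponential regression need, as a function of $n$ and $\lambda$?}
\end{center}
We determine the optimal exponent of each parameter.

\subsection{Our Results}

As in \cite{gms23}, the inputs have norm at most $1$ and the labels lie in $[-1,1]$. We write $F(t)\in\R^n$ for the predictions after $t$ steps.

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:formal}]\label{thm:informal}
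Let $\delta,\epsilon\in(0,0.1)$. Suppose that
\begin{itemize}
\item the NTK matrix $H$ has minimum eigenvalue $\lambda>0$;
\item the number of neurons is $m\geq(n+\sqrt{n/\lambda})\cdot(n/(\lambda\delta))^{o(1)}$;
\item the weights have the paired Gaussian initialization of Definition~\ref{def:init};
\item the learning rate is $\eta=1/(e^2mn)$;
\item the number of iterations is $T\geq 2e^2\lambda^{-1}n\log(n/\epsilon)$.
\end{itemize}
Then $\|F(T)-y\|^2\leq\epsilon$ with probability at least $1-\delta$.
\end{theorem}

The formal version is stronger. It replaces $\sqrt{n/\lambda}$ by $Y:=\sqrt{y^\top H^{-1}y}$, and it replaces the additive term $n$ by the condition number of $H$ when that is smaller.

\begin{theorem}[Lower bounds, informal version of Theorems~\ref{thm:lower_n} and~\ref{thm:lower_lambda}]\label{thm:lower_informal}
There are two families of hard data sets.
\begin{itemize}
\item For each fixed $k$, there are data with $\lambda=\Omega_k(1)$ on which no network of width $m=\Theta_k(n^{1-1/k})$ has loss below $1$.
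\item There are data with $n=12$, $d=2$ and $\lambda\to0$ on which gradient descent at width $m=\lambda^{-1/2+o(1)}$ never has loss below $1$, with probability $1-o(1)$. This holds for all learning rates up to $1/(m\|H\|)$, a range that includes ours and that of \cite{gms23}.
\end{itemize}
\end{theorem}

So neither term of the bound $n+Y$ can be replaced by a smaller power. The second lower bound concerns the loss itself and does not assume that the weights stay near their initial values.

We do not show that the factor $\sqrt n$ in $\sqrt{n/\lambda}$ is necessary when $n$ and $1/\lambda$ grow together, and we have not optimized the subpolynomial factor. That factor is larger than the $\exp(O(\sqrt{\log(n/\delta)}))$ of \cite{gms23}, so our comparison of widths refers to $\delta\geq(n/\lambda)^{-O(1)}$.

\section{Related Work}

\subsection{Training over-parameterized neural networks}

\paragraph{Over-parameterization bounds.}
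For ReLU networks, the width $\lambda^{-4}n^6$ of \cite{dzps19} was reduced to $\lambda^{-4}n^4$ in \cite{sy19} and to $\lambda^{-2}n^2$ in \cite{mosw22}, up to logarithms. The last paper uses the paired initialization that \cite{gms23} adopts. The softmax analysis of \cite{clss24} also requires $\lambda^{-2}n^{2+o(1)}$ neurons. We know of no smaller published bound for the exponential activation. Subquadratic bounds for other smooth activations are known under assumptions on the data or the initialization \cite{srp+21,bam22}.

\paragraph{The scale $n/\lambda$.}
For activations with bounded derivative, matrix concentration controls the smallest eigenvalue at initialization at width about $n/\lambda$, where $\lambda$ refers to the relevant population kernel \cite{os20,bczb23,tgh+26}. General criteria for convergence near initialization \cite{cob19,os19} require the initial residual times the Lipschitz constant of the Jacobian to be below its squared least singular value. The model of \cite{gms23} has no $1/\sqrt m$ normalization, so in the worst case this reads $n^{1+o(1)}\lesssim m\lambda$. Both arguments therefore stop at $n/\lambda$. Theorem~\ref{thm:informal} improves on this scale by a factor $\min\{1/\lambda,\sqrt{n/\lambda}\}$, up to subpolynomial terms.

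\paragraph{Lower bounds.}
Boix-Adser\`a and Littwin \cite{bl23} give tight conditions for training to follow its linearization. A network that leaves its linearization may still converge, so such results do not give Theorem~\ref{thm:lower_informal}. Spurious local minima of two-layer networks are known \cite{ss18}. We need a trap that captures the random initialization at a width as large as $\lambda^{-1/2+o(1)}$.

\subsection{Sources of our techniques}

The quantity $y^\top H^{-1}y$ was introduced into NTK analysis by \cite{adh+19}. Relative spectral approximation of kernels by random features is studied in \cite{akm+17}, and hypercontractivity is used for kernel concentration in \cite{mmm22}. Leave-one-out analysis of gradient descent is developed in \cite{mwcc20}; we leave out neurons rather than samples. Coupling neurons with independent particles is standard in mean-field theory \cite{mmn18}. Our lower bound in $n$ is a routine application of Warren's theorem \cite{w68}.

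\paragraph{Roadmap.}
Section~\ref{sec:overview} describes the ideas. Sections~\ref{sec:preli} and~\ref{sec:problem} set up the tools and the problem. Section~\ref{sec:init} controls the kernel near initialization. Section~\ref{sec:convergence} derives the main theorem from two lemmas, which are proved in Sections~\ref{sec:weight} and~\ref{sec:loss}. Section~\ref{sec:lower} proves the lower bounds.

\section{Technique Overview}\label{sec:overview}

\paragraph{Bounding the kernel relative to $H$.}
We whiten the features by $H^{-1/2}$, which could cost a factor $\lambda^{-1/2}$. However, the moments of an exponential feature and of all its derivatives are controlled by one power series $S_u(z)$ with nonnegative coefficients. Its value at $z=1$ is $u^\top Hu$. Interpolating between $z=1$ and $z\approx\log(n/\lambda)$ reduces the cost to $(n/\lambda)^{o(1)}$. As a result, about $n$ neurons approximate $H$ spectrally, and the approximation survives when each neuron moves by $(n/\lambda)^{-o(1)}$. The corresponding radius in \cite{gms23} is about $\lambda/n$.

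\paragraph{Bounding the weights by induction.}
A typical neuron moves by about $Y/m$. A neuron whose feature is aligned with the residual could move $\sqrt n$ times as far. To exclude this, we rerun the process without that neuron and its partner. The new residual is independent of the pair, and an induction shows that it stays close to the true residual.

\paragraph{Trapping gradient descent.}
We place six pairs of nearby points with opposite labels symmetrically around a triangle. The label differences act on each neuron through a fixed potential that has spurious wells. The average predictions of the pairs act as very stiff constraints, which could push neurons out of the wells. Symmetry makes these forces vanish in expectation, and we show that they remain small for all time.

\section{Preliminary}\label{sec:preli}

This section gives our notation, the assumptions on data and weights, and the standard tools that we use.

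\subsection{Notations}

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor and the spectral norm of a matrix. The Frobenius norm is $\|\cdot\|_F$. For a random vector $Z$, we put $\|Z\|_{L^p}:=(\E\|Z\|^p)^{1/p}$. Logarithms are natural unless a base is shown.

\subsection{Data points}

\begin{definition}\label{def:data}
A data set consists of $(x_i,y_i)\in\R^d\times\R$ with $\|x_i\|\leq1$ and $|y_i|\leq1$ for $i\in[n]$. The matrix $X\in\R^{n\times d}$ has rows $x_i^\top$.
\end{definition}

\subsection{Initialization Weights}

We use the initialization of the formal main theorem of \cite{gms23}.

\begin{definition}[\cite{mosw22,gms23}]\label{def:init}
Let $m$ be even. Independently for each $j\in[m/2]$,
\begin{itemize}
\item draw $w_{2j-1}(0)=w_{2j}(0)$ from $\N(0,I_d)$;
\item draw $a_{2j-1}=-a_{2j}$ uniformly from $\{-1,+1\}$.
\end{itemize}
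\end{definition}

\subsection{Basic Algebra}

\begin{fact}\label{fac:sum}
If $0\prec A\preceq I$ has condition number $\kappa$, then $\sum_{t\geq0}\|A(I-A)^t\|\leq2+2\log_2\kappa$.
\end{fact}
\begin{proof}
Cover the spectrum by at most $1+\log_2\kappa$ intervals $[b,2b]$ with $0<b\leq1$. An eigenvalue $x\in[b,2b]$ satisfies $x(1-x)^t\leq2b(1-b)^t$, and the right side sums to $2$.
\end{proof}

\begin{lemma}[Warren \cite{w68}]\label{lem:warren}
Let $n\geq\ell$. Any $n$ real polynomials of degree at most $k$ in $\ell$ variables realize at most $(4ekn/\ell)^\ell$ sign vectors in $\{-1,+1\}^n$.
\end{lemma}

\subsection{Probability Tools}

Besides the inequalities of Markov and Hoeffding, we use the following two results.

\begin{lemma}[Hypercontractivity \cite{n73}]\label{lem:hyper}
Let $w,w'\sim\N(0,I_d)$ be independent and let $U_\varrho f(w):=\E_{w'}f(\varrho w+\sqrt{1-\varrho^2}\,w')$. If $p\geq2$ and $\varrho=(p-1)^{-1/2}$, then $\|U_\varrho f(w)\|_{L^p}\leq\|f(w)\|_{L^2}$ for every square-integrable real function $f$.
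\end{lemma}

\begin{lemma}[Matrix Bernstein inequality \cite{t12}]\label{lem:bernstein}
Let $Z_1,\dots,Z_k\in\R^{n\times n}$ be i.i.d.\ with $0\preceq Z_j\preceq bI$ and $\E Z_j\preceq\sigma I$. For $0<\tau\leq\sigma$,
\[
\Pr\Big[\Big\|\frac1k\sum_{j=1}^kZ_j-\E Z_1\Big\|\geq\tau\Big]\leq2n\exp\Big(-\frac{k\tau^2}{4b\sigma}\Big).
\]
\end{lemma}
This is \cite[Theorem 1.4]{t12} applied with $\|Z_j-\E Z_j\|\leq b$ and $\E(Z_j-\E Z_j)^2\preceq b\sigma I$.

\section{Problem Formulation}\label{sec:problem}

The network is $F(W,x):=\sum_{r=1}^ma_r\exp(\langle w_r,x\rangle)$, and the objective is $\mathcal L(W):=\frac12\sum_i(F(W,x_i)-y_i)^2$. The signs $a_r$ are not trained.

\begin{definition}[Gradient descent]\label{def:gd}
Let $F_i(t):=F(W(t),x_i)$. Let $J(w)\in\R^{n\times d}$ have rows $e^{\langle w,x_i\rangle}x_i^\top$. The update is
\[
w_r(t+1)=w_r(t)-\eta a_rJ(w_r(t))^\top(F(t)-y).
\]
\end{definition}
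The pairing gives $F(0)=0$.

\begin{definition}[Kernel]\label{def:H}
Let $H:=\E_{w\sim\N(0,I_d)}[J(w)J(w)^\top]$, that is, $H_{i,j}=\langle x_i,x_j\rangle e^{\|x_i+x_j\|^2/2}$. We assume $\lambda:=\lambda_{\min}(H)>0$ and define
\[
\kappa:=\|H\|/\lambda,\qquad\nu:=\min\{n,\kappa\},\qquad Y:=\|H^{-1/2}y\|\leq\sqrt{n/\lambda}.
\]
\end{definition}
This $H$ is the matrix $H^{\mathrm{cts}}$ of \cite{gms23}.

\begin{fact}\label{fac:S}
For $u\in\R^n$, put $\wt u_i:=u_ie^{\|x_i\|^2/2}$ and
\[
S_u(z):=\sum_{i,j}\wt u_i\wt u_j\langle x_i,x_j\rangle e^{z\langle x_i,x_j\rangle}=\sum_{k\geq0}\frac{z^k}{k!}\Big\|\sum_i\wt u_ix_i^{\otimes(k+1)}\Big\|^2 .
\]
Then $S_u(1)=u^\top Hu$. Moreover, $\lambda\leq e^2$ and $\|X\|^2\leq\|H\|\leq e^2n$.
\end{fact}
\begin{proof}
The identities follow from the Taylor series of $\exp$ and the formula for $H_{i,j}$. The upper bounds follow from $H_{i,i}\leq e^2$. With $A:=\diag(e^{\|x_i\|^2/2})$, the term $k=0$ gives $H\succeq AXX^\top A$. Hence $\|H\|\geq\|X^\top A^2X\|\geq\|X\|^2$.
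\end{proof}

\section{Initialization and Perturbation}\label{sec:init}

Section~\ref{sec:init:tools} bounds the whitened feature of one neuron. Section~\ref{sec:init:conc} treats the kernel at initialization, and Section~\ref{sec:init:ball} treats it in a ball around the initialization.

\subsection{A list of tools}\label{sec:init:tools}

\begin{definition}\label{def:Lambda}
We define
\[
L:=60+\log\frac{mn}{\lambda\delta},\qquad p:=\log L,\qquad\Lambda:=\exp\Big(\frac{L\log\log L}{\log L}\Big),\qquad R:=\Lambda^{-4}.
\]
\end{definition}
Since $\lambda\leq e^2$, we have $L\geq58+\log(mn/\delta)$. Therefore
\begin{equation}\label{eq:params}
p\geq4,\qquad\Lambda\geq L^2\geq3000,\qquad\Lambda^{-p}\leq e^{-L}\leq e^{-58}\delta/(mn).
\end{equation}

\begin{definition}[Whitened features]
Let $\mathcal E_x(w):=e^{\langle w,x\rangle-\|x\|^2/2}$. We define
\[
\psi(w):=H^{-1/2}J(w),\qquad M(w):=H^{1/2}\diag(\mathcal E_{x_1}(w),\dots,\mathcal E_{x_n}(w))H^{-1/2},
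\]
and $M_r:=M(w_r(0))$.
\end{definition}
Note that $\E[\psi(w)\psi(w)^\top]=I$. The single matrix $M(w)$ controls $\psi$ on a whole ball around $w$.

\begin{lemma}\label{lem:local}
Let $s\in\R^n$ and $w,\Delta,\Delta'\in\R^d$ with $\|\Delta\|,\|\Delta'\|\leq1/2$. Then
\begin{itemize}
\item Part 1. $\|\psi(w)^\top s\|\leq\|M(w)s\|$ and $\|\psi(w+\Delta)^\top s\|\leq2\|M(w)s\|$.
\item Part 2. $\|(\psi(w+\Delta)-\psi(w+\Delta'))^\top s\|\leq2\|M(w)s\|\cdot\|\Delta-\Delta'\|$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $u:=H^{-1/2}s$ and $T_k:=\sum_iu_ie^{\langle w,x_i\rangle}x_i^{\otimes(k+1)}$. We have
\[
\sum_{k\geq0}\frac{\|T_k\|^2}{k!}=\sum_{i,j}u_iu_je^{\langle w,x_i+x_j\rangle}\langle x_i,x_j\rangle e^{\langle x_i,x_j\rangle}=\sum_{i,j}u_i\mathcal E_{x_i}(w)H_{i,j}u_j\mathcal E_{x_j}(w)=\|M(w)s\|^2 .
\]
Also $\psi(w+\Delta)^\top s=\sum_{k\geq0}T_k[\Delta^{\otimes k}]/k!$, where the brackets denote contraction in $k$ indices. Taking $\Delta=0$ gives the first bound. The other two follow from Cauchy--Schwarz, because $\sum_k1/k!<4$, $\|\Delta^{\otimes k}\|\leq1$, and
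\[
\|\Delta^{\otimes k}-\Delta'^{\otimes k}\|\leq k2^{1-k}\|\Delta-\Delta'\|\leq\|\Delta-\Delta'\|.\qedhere
\]
\end{proof}

The next lemma is where the polynomial dependence on $\lambda$ disappears.

\begin{lemma}[Moment bound]\label{lem:moment}
For $w\sim\N(0,I_d)$ and every fixed $s\in\R^n$, we have $\|M(w)s\|_{L^p}\leq\Lambda\|s\|$.
\end{lemma}
\begin{proof}
Let $u:=H^{-1/2}s$ and $\varrho:=(p-1)^{-1/2}$. Let $b_i$ be the $i$-th column of $H^{1/2}$, and put $f:=\sum_iu_i\mathcal E_{x_i/\varrho}\,b_i$. Gaussian integration gives $U_\varrho\mathcal E_x=\mathcal E_{\varrho x}$ and $\E[\mathcal E_x\mathcal E_{x'}]=e^{\langle x,x'\rangle}$. Thus $M(w)s=U_\varrho f(w)$, and $\|M(w)s\|\leq(U_\varrho\|f\|)(w)$. By Lemma~\ref{lem:hyper},
\[
\|M(w)s\|_{L^p}^2\leq\E\|f(w)\|^2=\sum_{i,j}u_iu_jH_{i,j}e^{(p-1)\langle x_i,x_j\rangle}=S_u(p).
\]
We know that $S_u(1)=\|s\|^2$. Bounding each term of $S_u(L)$ by its absolute value gives
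\[
S_u(L)\leq e^{L+1}n\|u\|^2\leq e^{L+1}(n/\lambda)\|s\|^2\leq e^{2L}\|s\|^2 .
\]
Write $p=L^\theta$, where $\theta=\log\log L/\log L\in(0,1)$. The series $S_u$ has nonnegative coefficients, so H\"older's inequality yields
\[
S_u(p)\leq S_u(1)^{1-\theta}S_u(L)^\theta\leq e^{2L\theta}\|s\|^2=\Lambda^2\|s\|^2.\qedhere
\]
\end{proof}

\subsection{Comparing the discrete and continuous kernels}\label{sec:init:conc}

\begin{lemma}\label{lem:init}
Suppose that $m\geq\Lambda^{14}\nu$. Let $\mathcal A$ be the event that
\begin{itemize}
\item Part 1. $\|M_r\|\leq\Lambda^2\sqrt\nu$ for all $r\in[m]$;
\item Part 2. $\frac1m\sum_rM_r^\top M_r\preceq2\Lambda^2I$;
\item Part 3. $\|\frac1m\sum_r\psi(w_r(0))\psi(w_r(0))^\top-I\|\leq2\Lambda^{-3}$.
\end{itemize}
Then $\Pr[\mathcal A]\geq1-\delta/2$.
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.}
Apply Lemma~\ref{lem:moment} to the coordinate vectors and use the triangle inequality in $L^{p/2}$. This shows that $\|M(w)\|_F$ has $L^p$ norm at most $\Lambda\sqrt n$. We also have $\|M(w)\|\leq\sqrt\kappa\max_i\mathcal E_{x_i}(w)$ and $\|\mathcal E_{x_i}(w)\|_{L^p}\leq e^{p/2}\leq\Lambda$. Whether $\nu=n$ or $\nu=\kappa$, Markov's inequality gives
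\begin{equation}\label{eq:tail}
\Pr[\|M(w)\|>\Lambda^2\sqrt\nu]\leq n\Lambda^{-p}\leq ne^{-L}\leq1/m .
\end{equation}
So Part 1 fails with probability at most $mne^{-L}$.

{\bf Proof of Parts 2 and 3.}
Let $\chi(w)$ be the indicator of $\|M(w)\|\leq\Lambda^2\sqrt\nu$. By Lemma~\ref{lem:local}, $\psi\psi^\top\preceq M^\top M$. Hence both $\chi M^\top M$ and $\chi\psi\psi^\top$ satisfy the hypotheses of Lemma~\ref{lem:bernstein} with $b=\Lambda^4\nu$ and, by Lemma~\ref{lem:moment}, $\sigma=\Lambda^2$. Take $k=m/2$ and $\tau=\Lambda^{-3}$. The exponent is $m/(8\Lambda^{12}\nu)\geq L$. So both truncated averages are within $\Lambda^{-3}$ of their means, except with probability $4ne^{-L}$.

When Part 1 holds, truncation does not change the averages, and Part 2 follows. For Part 3 it remains to bound the bias. For a unit vector $s$,
\[
0\leq s^\top(I-\E[\chi\psi\psi^\top])s\leq\E[(1-\chi)\|Ms\|^2]\leq\|Ms\|_{L^4}^2\,m^{-1/2}\leq\Lambda^{-5},
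\]
where the third step uses Cauchy--Schwarz and Eq.~\eqref{eq:tail}. The total failure probability is at most $5mne^{-L}\leq\delta/2$.
\end{proof}

\subsection{Bounding changes of the kernel in a ball}\label{sec:init:ball}

Let $\I_0:=[m]$, and let $\I_j:=[m]\setminus\{2j-1,2j\}$ for $j\in[m/2]$.

\begin{lemma}\label{lem:perturb}
Suppose that
\begin{itemize}
\item $m\geq\Lambda^{14}\nu$, the event $\mathcal A$ holds, and $0\leq j\leq m/2$;
\item for each $r\in\I_j$, the matrices $A_r$ and $B_r$ lie in the convex hull of $\{\psi(w):\|w-w_r(0)\|\leq R\}$.
\end{itemize}
Then the block row $A:=m^{-1/2}[A_r]_{r\in\I_j}$ satisfies $\|A\|\leq2$, and
\[
\Big\|\frac1m\sum_{r\in\I_j}A_rB_r^\top-I\Big\|\leq\Lambda^{-2}.
\]
\end{lemma}
\begin{proof}
Define block rows $B$ and $\Psi$ in the same way from $B_r$ and $\psi(w_r(0))$. Removing a pair changes the average in Part 3 of Lemma~\ref{lem:init} by at most $2\Lambda^4\nu/m\leq\Lambda^{-3}$. Hence $\|\Psi\Psi^\top-I\|\leq3\Lambda^{-3}$ and $\|\Psi\|\leq1.1$. For a unit vector $s$, Lemma~\ref{lem:local} and Part 2 of Lemma~\ref{lem:init} give
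\[
\|(A-\Psi)^\top s\|^2\leq\frac{4R^2}m\sum_r\|M_rs\|^2\leq8\Lambda^{-6}.
\]
So $\|A-\Psi\|\leq3\Lambda^{-3}$, and the same holds for $B$. It follows that $\|A\|\leq2$ and $\|AB^\top-I\|\leq11\Lambda^{-3}\leq\Lambda^{-2}$.
\end{proof}

\section{Convergence}\label{sec:convergence}

We state the formal theorem and reduce it to one lemma for the weights and one for the loss.

\subsection{Main Result}

\begin{theorem}[Main result, formal version of Theorem~\ref{thm:informal}]\label{thm:formal}
Let $\delta,\epsilon\in(0,0.1)$. Suppose that
\begin{itemize}
\item the data and weights are as in Definitions~\ref{def:data} and~\ref{def:init}, and $\lambda>0$;
\item $m\geq\Lambda^{14}(\nu+Y)$, with $\nu,Y$ from Definition~\ref{def:H} and $\Lambda$ from Definition~\ref{def:Lambda};
\item $0<\eta\leq1/(m\|H\|)$.
\end{itemize}
Then, with probability at least $1-\delta$, for all $t\geq0$,
\[
\|F(t)-y\|^2\leq(1-m\eta\lambda/2)^t\|y\|^2 .
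\]
In particular, $\|F(T)-y\|^2\leq\epsilon$ for $T\geq2(m\eta\lambda)^{-1}\log(n/\epsilon)$.

For every $\gamma>0$ there is a constant $C_\gamma$ such that the condition on $m$ holds whenever $m\geq C_\gamma(\nu+Y)(n/(\lambda\delta))^\gamma$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:weights} below, with probability at least $1-\delta$ all neurons stay within distance $R$ of their initial values. Lemma~\ref{lem:loss} then applies at every step. The bound on $T$ uses $\|y\|^2\leq n$.

For the last statement, put $Z:=n/(\lambda\delta)$. Since $\lambda\delta\leq1$, we have $\nu+Y\leq2Z$. For each $\beta\in(0,1)$ we have $\Lambda^{14}\leq C'_\beta(mZ)^\beta$, because $\log\Lambda=o(L)$. So the condition holds once
\[
m\geq\big(C'_\beta Z^\beta(\nu+Y)\big)^{1/(1-\beta)}.
\]
The right side is $O_\beta((\nu+Y)Z^{2\beta/(1-\beta)})$. Choose $\beta$ with $2\beta/(1-\beta)=\gamma$.
\end{proof}

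Theorem~\ref{thm:informal} follows from $\nu\leq n$, $Y\leq\sqrt{n/\lambda}$ and $\|H\|\leq e^2n$.

\subsection{The lemmas for weights and loss}

\begin{lemma}[Weights]\label{lem:weights}
Assume the conditions of Theorem~\ref{thm:formal}, and let $D:=8\Lambda^3Y/m$. With probability at least $1-\delta$, the event $\mathcal A$ holds and
\[
\|w_r(t)-w_r(0)\|\leq D\leq R\qquad\text{for all }r\in[m]\text{ and }t\geq0.
\]
\end{lemma}

\begin{lemma}[Loss]\label{lem:loss}
Assume the conditions of Theorem~\ref{thm:formal} and the event $\mathcal A$. If $w_r(t)$ and $w_r(t+1)$ are within distance $R$ of $w_r(0)$ for all $r$, then
\[
\|F(t+1)-y\|^2\leq(1-m\eta\lambda/2)\|F(t)-y\|^2.
\]
\end{lemma}

Both proofs use an exact formula for one step. Let $s(t):=H^{1/2}(F(t)-y)$. The update in Definition~\ref{def:gd} is $w_r(t+1)=w_r(t)-\eta a_r\psi(w_r(t))^\top s(t)$. Integrating along this step gives
\begin{equation}\label{eq:step}
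F(t+1)-F(t)=-m\eta H^{1/2}G(t)s(t),\qquad G(t):=\frac1m\sum_{r=1}^m\ov\psi_r(t)\psi(w_r(t))^\top,
\end{equation}
where $\ov\psi_r(t)$ is the average of $\psi$ over the segment from $w_r(t)$ to $w_r(t+1)$.

\section{Induction Part 1: For Weight}\label{sec:weight}

This section proves Lemma~\ref{lem:weights}, and the conditions of Theorem~\ref{thm:formal} are assumed throughout. Section~\ref{sec:weight:def} defines the leave-one-pair-out processes. Section~\ref{sec:weight:indep} uses their independence, Section~\ref{sec:weight:stab} proves their stability, and Section~\ref{sec:weight:ind} completes the induction.

\subsection{Definition of the auxiliary processes}\label{sec:weight:def}

\begin{definition}\label{def:aux}
Let $\Pi$ be the Euclidean projection onto $\{\Delta\in\R^d:\|\Delta\|\leq R\}$, and let $\phi_r(\Delta):=\psi(w_r(0)+\Pi\Delta)$. For $0\leq j\leq m/2$, process $j$ starts from $s^j(0):=-H^{1/2}y$ and $\Delta_r^j(0):=0$ for $r\in\I_j$. It evolves by
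\begin{align*}
\psi_r^j(t)&:=\phi_r(\Delta_r^j(t)),\\
\Delta_r^j(t+1)&:=\Delta_r^j(t)-\eta a_r\psi_r^j(t)^\top s^j(t),\\
\ov\psi{}_r^j(t)&:=\int_0^1\phi_r\big((1-\theta)\Delta_r^j(t)+\theta\Delta_r^j(t+1)\big)\,\mathrm d\theta,\\
s^j(t+1)&:=s^j(t)-m\eta HG^j(t)s^j(t),\qquad G^j(t):=\frac1m\sum_{r\in\I_j}\ov\psi{}_r^j(t)\psi_r^j(t)^\top .
\end{align*}
\end{definition}

We record three properties.
\begin{itemize}
\item For $j\geq1$, process $j$ is independent of $M_{2j-1}=M_{2j}$.
\item On $\mathcal A$, Lemma~\ref{lem:perturb} gives $\|G^j(t)-I\|\leq\Lambda^{-2}$ for all $j$ and $t$.
\item If $\|\Delta_r^0(t)\|\leq R$ for all $r$ and $t$, then process $0$ is gradient descent. That is, $w_r(t)=w_r(0)+\Delta_r^0(t)$ and $s(t)=s^0(t)$, by Eq.~\eqref{eq:step} and induction on $t$.
\end{itemize}

Let $K_t:=m\eta H(I-m\eta H)^t$ and $k_t:=\|K_t\|$. Fact~\ref{fac:sum} and $\kappa\leq e^2n/\lambda$ give
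\begin{equation}\label{eq:k}
\sum_{t\geq0}k_t\leq3L\leq\Lambda .
\end{equation}
Unrolling the recursion for $s^j$ gives
\begin{equation}\label{eq:duhamel}
s^j(t)=-\frac1{m\eta}K_tH^{-1/2}y-\sum_{\tau<t}K_{t-1-\tau}(G^j(\tau)-I)s^j(\tau).
\end{equation}

\subsection{Bounding the gradient of a removed pair}\label{sec:weight:indep}

\begin{lemma}\label{lem:indep}
Let $\alpha_t:=\max_{j\geq1}\|M_{2j}s^j(t)\|$. With probability at least $1-\delta$, the event $\mathcal A$ holds and $\eta\sum_{t\geq0}\alpha_t\leq D/4$.
\end{lemma}
\begin{proof}
Define a deterministic sequence by
\[
\sigma_t:=\frac{k_tY}{m\eta}+\Lambda^{-2}\sum_{\tau<t}k_{t-1-\tau}\sigma_\tau .
\]
By Eq.~\eqref{eq:k}, each partial sum $\Sigma$ of this sequence satisfies $\Sigma\leq\Lambda Y/(m\eta)+\Lambda^{-1}\Sigma$. So $\eta\sum_t\sigma_t\leq2\Lambda Y/m$. On $\mathcal A$, Eq.~\eqref{eq:duhamel} and induction give $\|s^j(t)\|\leq\sigma_t$ for all $j$ and $t$.

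Let $\omega_t:=\max_{j\geq1}\|M_{2j}s^j(t)\|/\|s^j(t)\|$, with $0/0:=0$. We bound $\omega_t$ without conditioning on $\mathcal A$. Since $s^j(t)$ is independent of $M_{2j}$, Lemma~\ref{lem:moment} gives $\E\omega_t^p\leq m\Lambda^p$. By Minkowski's inequality,
\[
\Big\|\sum_t\sigma_t\omega_t\Big\|_{L^p}\leq m^{1/p}\Lambda\sum_t\sigma_t .
\]
By Markov's inequality, $\sum_t\sigma_t\omega_t\leq\Lambda^2\sum_t\sigma_t$ except with probability $m\Lambda^{-p}\leq\delta/2$. On the intersection of this event with $\mathcal A$,
\[
\eta\sum_t\alpha_t\leq\eta\sum_t\sigma_t\omega_t\leq2\Lambda^3Y/m=D/4.\qedhere
\]
\end{proof}

\subsection{Bounding the effect of one pair}\label{sec:weight:stab}

We define
\[
\beta_t:=\max_{r\in[m]}\|M_rs^0(t)\|,\quad e_t:=\max_{j\geq1}\|s^0(t)-s^j(t)\|,\quad B_T:=\eta\sum_{t<T}\beta_t,\quad E_T:=\eta\sum_{t<T}e_t .
\]

\begin{lemma}\label{lem:stable}
If $\mathcal A$ holds and $B_T\leq R/2$, then $E_{T+1}\leq16\Lambda^3\sqrt\nu\,B_T/m$.
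\end{lemma}
\begin{proof}
For $j\geq1$ and $r\in\I_j$, let $d_r^j(t):=\Delta_r^0(t)-\Delta_r^j(t)$. Put
\[
\rho_t:=\max_{j\geq1}\Big(\frac1m\sum_{r\in\I_j}\|d_r^j(t)\|^2\Big)^{1/2}.
\]
The map $\Pi$ is $1$-Lipschitz, so the two bounds with constant $2$ in Lemma~\ref{lem:local} hold for $\phi_r$ on all of $\R^d$. We omit the argument $t$ where it is clear.

{\bf Difference of the weights.} We have
\[
d_r^j(t+1)=d_r^j(t)-\eta a_r\big((\psi_r^0-\psi_r^j)^\top s^0+(\psi_r^j)^\top(s^0-s^j)\big).
\]
Apply Lemma~\ref{lem:local} to the first term in parentheses and the block norm bound of Lemma~\ref{lem:perturb} to the second. This gives $\rho_{t+1}\leq(1+2\eta\beta_t)\rho_t+2\eta e_t$. Since $\rho_0=0$,
\begin{equation}\label{eq:rho}
\rho_t\leq2\exp(2B_T)E_T\leq3E_T\qquad\text{for }t\leq T.
\end{equation}

{\bf Difference of the kernels.} Write $(G^0-G^j)s^0=v_1+v_2+v_3$, where
\begin{align*}
v_1&:=\frac1m\sum_{r\notin\I_j}\ov\psi{}_r^0(\psi_r^0)^\top s^0,\\
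v_2&:=\frac1m\sum_{r\in\I_j}(\ov\psi{}_r^0-\ov\psi{}_r^j)(\psi_r^0)^\top s^0,\\
v_3&:=\frac1m\sum_{r\in\I_j}\ov\psi{}_r^j(\psi_r^0-\psi_r^j)^\top s^0 .
\end{align*}
By Lemma~\ref{lem:local} and Part 1 of Lemma~\ref{lem:init}, $\|(\psi_r^0)^\top s^0\|\leq2\beta_t$ and $\|\ov\psi{}_r^0\|\leq2\Lambda^2\sqrt\nu$. Hence $\|v_1\|\leq8\Lambda^2\sqrt\nu\,\beta_t/m$. For a unit vector $z$,
\[
\langle z,v_2\rangle\leq\frac{2\beta_t}m\sum_{r\in\I_j}\|M_rz\|\big(\|d_r^j(t)\|+\|d_r^j(t+1)\|\big)\leq2\sqrt2\,\Lambda\beta_t(\rho_t+\rho_{t+1}),
\]
where the first step integrates Part 2 of Lemma~\ref{lem:local} over $\theta$, and the second uses Cauchy--Schwarz and Part 2 of Lemma~\ref{lem:init}. Lemma~\ref{lem:local} and the block norm bound give $\|v_3\|\leq4\beta_t\rho_t$. Together with Eq.~\eqref{eq:rho}, for $t<T$,
\[
\|(G^0-G^j)s^0\|\leq\beta_t\big(8\Lambda^2\sqrt\nu/m+21\Lambda E_T\big).
\]

{\bf Difference of the residuals.} Subtract Eq.~\eqref{eq:duhamel} for processes $0$ and $j$, and use
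\[
(G^0-I)s^0-(G^j-I)s^j=(G^j-I)(s^0-s^j)+(G^0-G^j)s^0 .
\]
Our bounds do not depend on $j$. So for $t\leq T$,
\[
e_t\leq\sum_{\tau<t}k_{t-1-\tau}\Big(\Lambda^{-2}e_\tau+\beta_\tau\big(8\Lambda^2\sqrt\nu/m+21\Lambda E_T\big)\Big).
\]
Summing over $t\leq T$ and using Eq.~\eqref{eq:k}, we get
\[
E_{T+1}\leq(\Lambda^{-1}+21\Lambda^2B_T)E_T+8\Lambda^3\sqrt\nu\,B_T/m .
\]
Since $B_T\leq\Lambda^{-4}$, the first term is at most $E_{T+1}/2$. The lemma follows.
\end{proof}

\subsection{Bounding the weights at any time}\label{sec:weight:ind}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
The bound $D\leq R$ follows from $m\geq\Lambda^{14}Y$. On the event of Lemma~\ref{lem:indep}, we show by induction that $B_T\leq D/2$ for all $T$. We have $B_0=0$.

If $r$ belongs to pair $j$, then $\|M_rs^0(t)\|\leq\|M_rs^j(t)\|+\|M_r\|e_t$. So $\beta_t\leq\alpha_t+\Lambda^2\sqrt\nu\,e_t$. Assuming $B_T\leq D/2$, we obtain
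\[
B_{T+1}\leq\frac D4+\Lambda^2\sqrt\nu\,E_{T+1}\leq\frac D4+\frac{16\Lambda^5\nu}mB_T\leq\frac D2,
\]
where the first step uses Lemma~\ref{lem:indep}, the second uses Lemma~\ref{lem:stable}, and the third uses $m\geq\Lambda^{14}\nu$.

By Lemma~\ref{lem:local}, $\|\Delta_r^0(T)\|\leq2B_T\leq D\leq R$ for all $r$ and $T$. Hence process $0$ is gradient descent, and the bound holds for $w_r(T)-w_r(0)$.
\end{proof}

\section{Induction Part 2: For Loss}\label{sec:loss}

We bound every term in the change of the loss by a multiple of $\|s(t)\|^2$, rather than of the loss. This is why the learning rate need not depend on $\lambda$.

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Write $s=s(t)$ and $G=G(t)$. By Eq.~\eqref{eq:step},
\[
\|F(t+1)-y\|^2=\|F(t)-y\|^2+C_1+C_2+C_3,
\]
where
\[
C_1:=-2m\eta\|s\|^2,\qquad C_2:=-2m\eta\,s^\top(G-I)s,\qquad C_3:=m^2\eta^2\|H^{1/2}Gs\|^2 .
\]
Lemma~\ref{lem:perturb} gives $\|G-I\|\leq0.1$. So $C_2\leq0.2\,m\eta\|s\|^2$. Since $m\eta\|H\|\leq1$, also $C_3\leq1.21\,m\eta\|s\|^2$. Therefore
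\[
C_1+C_2+C_3\leq-\frac{m\eta}2\|s\|^2\leq-\frac{m\eta\lambda}2\|F(t)-y\|^2.\qedhere
\]
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Section~\ref{sec:lower:n} treats the dependence on $n$. Section~\ref{sec:lower:instance} states the lower bound in $\lambda$ and defines the hard instance. The remaining subsections analyze gradient descent on it. Auxiliary letters from Sections~\ref{sec:init}--\ref{sec:loss} are reused here with new meanings.

\subsection{The dependence on \texorpdfstring{$n$}{n}}\label{sec:lower:n}

\begin{theorem}\label{thm:lower_n}
For every integer $k\geq2$ there is $c_k>0$ with the following property. Let $d\geq k$, let $n=\binom dk$, and let $m\leq c_kn^{1-1/k}$ be even. Then there is a data set with $\lambda\geq k^{-k}$ such that $\sum_i(F(W,x_i)-y_i)^2\geq1$ for all $W$ and all paired signs $a$.
\end{theorem}
\begin{proof}
For each $k$-element set $S\subseteq[d]$, take the input $x_S:=\mathbf 1_S/\sqrt k$. The tensor $\sum_S\wt u_Sx_S^{\otimes k}$ has entry $\wt u_Sk^{-k/2}$ at each of the $k!$ orderings of $S$. So Fact~\ref{fac:S} gives $\lambda\geq k^{-k}$.

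After permuting the neurons we may fix $a$. Each $F(W,x_S)$ is a polynomial of degree $k$ in the $md$ variables $\exp(w_{r,l}/\sqrt k)$. Since $d\leq kn^{1/k}$, we have $md\leq kc_kn$. For small $c_k$, Lemma~\ref{lem:warren} shows that fewer than $2^n$ sign vectors occur. Let $y\in\{-1,+1\}^n$ be one that does not occur. Then every $W$ has $y_SF(W,x_S)\leq0$ for some $S$.
\end{proof}

\subsection{The dependence on \texorpdfstring{$\lambda$}{lambda}}\label{sec:lower:instance}

\begin{theorem}\label{thm:lower_lambda}
For every sufficiently large even $m$, there is a data set with $n=12$ and $d=2$ such that, as $m\to\infty$,
\begin{itemize}
\item Part 1. $\lambda\geq m^{-2-o(1)}$, and hence $Y\leq m^{1+o(1)}$.
\item Part 2. With probability $1-o(1)$ over the initialization of Definition~\ref{def:init}, for all $0<\eta\leq1/(m\|H\|)$ and all $t\geq0$,
\[
\|F(t)-y\|^2\geq\|y\|^2-o(1)\geq5 .
\]
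\end{itemize}
\end{theorem}

Theorem~\ref{thm:formal} and Part 2 force $Y\geq m^{1-o(1)}$. So on these instances $m=Y^{1+o(1)}=\lambda^{-1/2+o(1)}$.

For $j\in\{0,1,2\}$, let $\xi_j:=(\cos\frac{2\pi j}3,\sin\frac{2\pi j}3)$, and let $\xi_j^\perp$ be its rotation by $\pi/2$. Let $\Gamma$ be the group of six symmetries of the triangle $\xi_0\xi_1\xi_2$. Its reflections fix the lines $\R\xi_j$, which we call \emph{mirrors}.

\begin{definition}[Hard instance]
Let $c\in(0,1/20]$ be the absolute constant fixed in Lemma~\ref{lem:landscape}. Define $\beta_1,\beta_2$ and $b$ by
\[
c^2(\beta_1+4\beta_2)=-8/3,\qquad c^4(\beta_1+16\beta_2)=128/3,\qquad b:=1/\max\{|\beta_1|,|\beta_2|\}.
\]
Put $N:=(\log m)^{2/3}$, $\zeta:=\exp(-(\log m)^{3/4})$ and $q:=\zeta/m$. For $j\in\{0,1,2\}$ and $l\in\{1,2\}$, the data are
\[
z_{j,l,\pm}:=lc\,\xi_j\pm q\,\xi_j^\perp,\qquad x_{j,l,\pm}:=z_{j,l,\pm}/N,\qquad y_{j,l,\pm}:=\mp b\beta_l .
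\]
We also define $Q:\R^2\to\R^6$ and the potential $P:\R^2\to\R$ by
\[
Q_{j,l}(v):=e^{lc\langle v,\xi_j\rangle},\qquad P(v):=\sum_{j,l}\beta_l\langle v,\xi_j^\perp\rangle Q_{j,l}(v).
\]
\end{definition}

We write $Q'(v)\in\R^{6\times2}$ for the Jacobian of $Q$. Note that $\|y\|^2\geq6$, that $P(gv)=\det(g)P(v)$ for $g\in\Gamma$, and that
\begin{equation}\label{eq:scales}
e^{O(N)}=\zeta^{-o(1)},\qquad\zeta=m^{-o(1)}.
\end{equation}
Once $c$ is fixed, $C$ and $O(\cdot)$ denote absolute constants.

\begin{proof}[Proof of Part 1 of Theorem~\ref{thm:lower_lambda}]
Number the points $z_1,\dots,z_{12}$, and put $z_0:=0$. For $i\in[12]$, consider
\[
\pi_i(z):=\prod_{i'\in\{0,\dots,12\}\setminus\{i\}}\frac{\langle z-z_{i'},z_i-z_{i'}\rangle}{\|z_i-z_{i'}\|^2}.
\]
This polynomial has degree $12$ and no constant term. It equals $1$ at $z_i$ and $0$ at the other points. One point is at distance $2q$ from $z_i$ and the rest are at distance $\Omega(1)$, so its coefficients are $O(1/q)$. For every $u\in\R^{12}$, Cauchy--Schwarz and Fact~\ref{fac:S} give
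\[
u_i^2\leq\wt u_i^2=\Big(\sum_{i'}\wt u_{i'}\pi_i(z_{i'})\Big)^2\leq\frac C{q^2}\sum_{k=1}^{12}\Big\|\sum_{i'}\wt u_{i'}z_{i'}^{\otimes k}\Big\|^2\leq\frac{CN^{24}}{q^2}\,u^\top Hu .
\]
Thus $\lambda\geq q^2/(CN^{24})=m^{-2-o(1)}$.
\end{proof}

\subsection{The landscape of the potential}

\begin{lemma}\label{lem:landscape}
For a sufficiently small $c$, there is a compact subset $\Omega$ of the open unit disc that contains a neighborhood of $0$, is invariant under rotation by $2\pi/3$, and has the following properties.
\begin{itemize}
\item Part 1. The critical points of $P$ in $\Omega$ are $0$ and three nondegenerate minima, called wells. The wells are interior, lie off the mirrors, and are permuted by the rotation.
\item Part 2. The value $P_*:=\min_\Omega P<0$ is attained exactly at the wells, and $\|\nabla P\|^2\leq C(P-P_*)$ on $\Omega$.
\item Part 3. The flow of $-\nabla P$ preserves $\Omega$. For every sufficiently small $\rho_0>0$ there is $\varepsilon_0>0$ such that any step $v\mapsto v-h(\nabla P(v)+f)$ with $0<h\leq\varepsilon_0$ and $\|f\|\leq\varepsilon_0$ preserves $\Omega$, and preserves the closed disc of radius $\rho_0$ around each well.
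\end{itemize}
\end{lemma}
\begin{proof}
Write $v=\rho(\cos\theta,\sin\theta)$ and $\theta_j:=\theta-2\pi j/3$. For $k=0,1,2,3,4$, the sums $\sum_j\sin\theta_j\cos^k\theta_j$ equal $0$, $0$, $\frac34\sin3\theta$, $0$ and $\frac9{16}\sin3\theta$. Expand the exponentials in $P$ and use $\beta_l=O(c^{-4})$. With
\[
P_0(v):=\rho^3(\rho^2-1)\sin3\theta,
\]
we obtain, on the unit disc and with constants independent of $c$,
\begin{equation}\label{eq:PP0}
\|\nabla^i(P-P_0)(v)\|=O(c\rho^{6-i}),\qquad i=0,1,2.
\end{equation}
Direct computation gives
\begin{equation}\label{eq:gradP0}
\|\nabla P_0\|^2=\rho^4\big((5\rho^2-3)^2\sin^23\theta+9(1-\rho^2)^2\cos^23\theta\big).
\end{equation}
So the critical points of $P_0$ in the closed unit disc are of three kinds:
\begin{itemize}
\item the origin;
\item six saddles, at $\rho=1$ and $\sin3\theta=0$;
\item three minima and three maxima, all nondegenerate, at $\rho^2=3/5$ and $\sin3\theta=\pm1$.
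\end{itemize}
The function $P_0$ vanishes at the first two kinds and not at the third. Near the origin and the saddles, Eq.~\eqref{eq:gradP0} gives $\|\nabla P_0\|\geq|P_0|^{2/3}/C$.

{\bf Construction of $\Omega$.}
For $\alpha>0$, let
\[
V:=P_0+\alpha\rho^2,\qquad\Omega:=\{\rho\leq1,\ V\leq\alpha/2\},\qquad\Sigma:=\{\rho\leq1,\ V=\alpha/2\}.
\]
Since $V(0)=0$ and $V=\alpha$ on the unit circle, $\Omega$ contains a neighborhood of $0$ and lies in the open disc.

We claim that $\|\nabla P_0\|>2\alpha$ on $\Sigma$ for all small $\alpha$. Otherwise take counterexamples $v_\alpha$ converging along a sequence $\alpha\to0$. On $\Sigma$ we have $P_0=\alpha(1/2-\rho^2)$, so the limit is a critical point with $P_0=0$. It has $\rho\in\{0,1\}$, and hence $|P_0(v_\alpha)|\geq\alpha/4$ eventually. Then $(\alpha/4)^{2/3}\leq2C\alpha$, which is false for small $\alpha$.

Fix a small $\alpha$ for which the claim holds and $\Omega$ contains the three minima of $P_0$ in its interior and none of the maxima. On $\Sigma$,
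\begin{equation}\label{eq:inward}
\langle\nabla V,\nabla P_0\rangle\geq\|\nabla P_0\|(\|\nabla P_0\|-2\alpha)>0 .
\end{equation}

{\bf Proof of Parts 1 and 2.}
Now take $c$ small. Near the origin, Eqs.~\eqref{eq:PP0} and~\eqref{eq:gradP0} give $\|\nabla P\|\geq\rho^2$. A $C^2$-small perturbation has exactly one critical point near each nondegenerate minimum of $P_0$, and none on a compact set where $\nabla P_0\neq0$. With rotation invariance, this proves Part 1. On $\Sigma$ we have $|P|\leq\alpha$, so the minimum over $\Omega$ is attained in the interior, and hence at the wells. The gradient inequality holds near the wells by nondegeneracy and elsewhere by compactness.

{\bf Proof of Part 3.}
By Eq.~\eqref{eq:inward} and compactness, there is $\alpha'>0$ such that, for small $c$ and $\|f\|$,
\[
\langle\nabla V,\nabla P+f\rangle\geq\alpha'\qquad\text{on }\Omega\cap\{V\geq\alpha/2-\alpha'\}.
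\]
On this set, the flow and every sufficiently short step decrease $V$. From the rest of $\Omega$, a short step cannot reach the level $\alpha/2$. Finally, $P$ is strongly convex on a small disc around a well $v_*$. There, a step ends within distance $(1-h/C)\|v-v_*\|+h\|f\|$ of $v_*$, which is at most $\rho_0$ if $\|f\|\leq\rho_0/C$.
\end{proof}

Let $\Omega_{+1}:=\Omega$, and let $\Omega_{-1}$ be its image under a reflection in $\Gamma$. Lemma~\ref{lem:landscape} holds for $-P$ on $\Omega_{-1}$. We thus have three wells of each sign, and the six wells form one $\Gamma$-orbit.

\begin{lemma}\label{lem:gram}
Let $\|v\|\leq1$, and let $\omega(v)$ be the distance from $v$ to the mirrors. Then
\[
\sum_{g\in\Gamma}Q'(gv)Q'(gv)^\top\succeq C^{-1}\omega(v)^4I .
\]
\end{lemma}
\begin{proof}
Fix $\mu\in\R^6$ and let $\chi^2:=\sum_g\|Q'(gv)^\top\mu\|^2$. Put $s_j:=\langle v,\xi_j\rangle$ and $\varphi_j(s):=c\mu_{j,1}e^{cs}+2c\mu_{j,2}e^{2cs}$. Then
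\[
\|Q'(v)^\top\mu\|^2=\Big\|\sum_j\varphi_j(s_j)\xi_j\Big\|^2=\frac12\sum_{j<j'}(\varphi_j(s_j)-\varphi_{j'}(s_{j'}))^2 .
\]
The group $\Gamma$ permutes $(s_0,s_1,s_2)$ in all six ways. Hence $|\varphi_j(s_i)-\varphi_{j'}(s_{i'})|\leq\sqrt2\chi$ whenever $j\neq j'$ and $i\neq i'$. For any two index pairs, there is a third that differs from both in both coordinates. So all nine numbers $\varphi_j(s_i)$ are within $3\chi$ of one another.

Thus the quadratic $t\mapsto2c\mu_{j,2}t^2+c\mu_{j,1}t-\varphi_0(s_0)$ is at most $3\chi$ in absolute value at the three points $e^{cs_i}$. These points are bounded, and they are $\omega(v)/C$ apart because $|s_i-s_{i'}|\geq\sqrt3\,\omega(v)$. Lagrange interpolation gives $\omega(v)^2\|\mu\|\leq C\chi$.
\end{proof}

For a configuration $\mathbf v=(v_1,\dots,v_m)$ of points in the plane, we define
\[
\mathcal P(\mathbf v):=\frac1m\sum_ra_rP(v_r),\quad\mathcal G(\mathbf v):=\frac1m\sum_rQ'(v_r)Q'(v_r)^\top,\quad\mathcal B(\mathbf v):=\frac1m\sum_rQ'(v_r)\nabla P(v_r).
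\]

\paragraph{Choice of constants.}
By Lemma~\ref{lem:gram} and continuity, we can fix small $\rho_0,\sigma_0>0$ as follows. The six discs of radius $\rho_0$ around the wells are disjoint, Part 3 of Lemma~\ref{lem:landscape} applies to them, and any six points, one from each disc, have $\sum Q'Q'^\top\succeq12\sigma_0I$.

Call $\mathbf v$ \emph{settled} if each disc contains at least $m/12$ neurons of the sign of its well. Grouping these neurons into sextuples shows that
\begin{equation}\label{eq:settled}
\mathcal G(\mathbf v)\succeq\sigma_0I\qquad\text{for every settled }\mathbf v .
\end{equation}
Finally, fix $\mu_0\in(0,1]$ such that $\mu_0\|Q'\|\leq\varepsilon_0/2$ on the unit disc.

\subsection{One step of gradient descent}

We rescale the weights and define
\[
v_r(t):=\frac{w_r(t)}N,\qquad h:=\frac{2bq\eta}{N^2},\qquad K:=\frac m{bq},\qquad\mu(t):=\frac Km\sum_ra_rQ(v_r(t)).
\]
The vector $\mu(t)$ measures the force exerted by the stiff constraints. The pairing gives $\mu(0)=0$. We call time $t$ \emph{good} if $\|\mu(t)\|\leq\mu_0$ and $v_r(t)\in\Omega_{a_r}$ for all $r$.

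\begin{lemma}\label{lem:onestep}
Suppose that $m$ is large, $0<\eta\leq1/(m\|H\|)$, and time $t$ is good. Then
\begin{itemize}
\item Part 1. $\|F(t)-y\|^2=\|y\|^2+4b\zeta\,\mathcal P(\mathbf v(t))+O(\zeta^2)$.
\item Part 2. $h=O(\zeta)$, and
\[
v_r(t+1)=v_r(t)-ha_r\big(\nabla P(v_r(t))+Q'(v_r(t))^\top\mu(t)+O(\zeta)\big).
\]
Hence $v_r(t+1)\in\Omega_{a_r}$ for all $r$, and $\mathbf v(t+1)$ is settled if $\mathbf v(t)$ is.
\item Part 3. If $\mathcal G(\mathbf v(t))\succeq\sigma I$ and $\|\mathcal B(\mathbf v(t))\|+C\zeta\leq\sigma\mu_0/3$, then time $t+1$ is good.
\item Part 4. $\|F(t+1)-y\|\leq\|F(t)-y\|$.
\end{itemize}
\end{lemma}
\begin{proof}
We omit the argument $t$. The residual $u:=F(t)-y$ has entries $u_{j,l,\pm}=A_{j,l}\pm B_{j,l}$, where
\begin{align*}
A_{j,l}&=\sum_ra_rQ_{j,l}(v_r)\cosh(q\langle v_r,\xi_j^\perp\rangle)=bq(\mu_{j,l}+O(\zeta)),\\
B_{j,l}&=b\beta_l+\sum_ra_rQ_{j,l}(v_r)\sinh(q\langle v_r,\xi_j^\perp\rangle)=b\beta_l+\frac\zeta m\sum_ra_r\langle v_r,\xi_j^\perp\rangle Q_{j,l}(v_r)+O(\zeta^2).
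\end{align*}

{\bf Proof of Part 1.} Substitute these expressions into $\|u\|^2=2\sum_{j,l}(A_{j,l}^2+B_{j,l}^2)$, and use $q\leq\zeta$.

{\bf Proof of Part 2.}
Since $\sum_j\xi_j\xi_j^\top=\frac32I$, Fact~\ref{fac:S} gives $\|H\|\geq\|X\|^2\geq15c^2/N^2$. Therefore
\begin{equation}\label{eq:hK}
hK=2m\eta/N^2\leq2/(15c^2),
\end{equation}
and $h=O(\zeta)$. The increment of $v_r$ is $-\eta a_rN^{-2}$ times the gradient at $v_r$ of the function
\[
v\mapsto\sum_iu_ie^{\langle v,z_i\rangle}=2\sum_{j,l}Q_{j,l}(v)\big(A_{j,l}\cosh(q\langle v,\xi_j^\perp\rangle)+B_{j,l}\sinh(q\langle v,\xi_j^\perp\rangle)\big).
\]
This gradient is $2bq(Q'(v_r)^\top\mu+\nabla P(v_r)+O(\zeta))$, which proves the formula. The perturbation of $\nabla P$ has norm at most $\varepsilon_0/2+O(\zeta)\leq\varepsilon_0$, so Part 3 of Lemma~\ref{lem:landscape} applies.

{\bf Proof of Part 3.}
By Part 2 and Taylor's theorem,
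\[
\mu(t+1)=(I-hK\mathcal G)\mu-hK(\mathcal B+O(\zeta)).
\]
On the unit disc, $\|Q'\|^2\leq\frac{15}2c^2e^{4c}$. So Eq.~\eqref{eq:hK} gives $hK\|\mathcal G\|\leq e^{4c}\leq3/2$. Since $|1-x|\leq1-x/3$ on $[0,3/2]$,
\[
\|\mu(t+1)\|\leq(1-hK\sigma/3)\mu_0+hK(\|\mathcal B\|+C\zeta)\leq\mu_0 .
\]

{\bf Proof of Part 4.}
On the segment from $W(t)$ to $W(t+1)$, all rescaled weights lie in the unit disc. As $\|z_i\|\leq3c$, the Jacobian $\mathcal J$ of the prediction vector with respect to $W$ satisfies $\eta\|\mathcal J\|^2\leq\eta me^{6c}\|X\|^2\leq3/2$ there. So the residual along the segment has norm at most $\frac52\|u\|=O(1)$. The Hessian of $\mathcal L$ is therefore $\mathcal J^\top\mathcal J$ plus a block diagonal matrix of norm $O(\|X\|^2)$. Thus $\eta\|\nabla^2\mathcal L\|\leq3/2+O(1/m)\leq2$ on the segment, and the step does not increase $\mathcal L$.
\end{proof}

\subsection{The flow without constraints}

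We compare gradient descent with the noninteracting particles
\[
\frac{\mathrm d}{\mathrm d\tau}\ov v_r(\tau)=-a_r\nabla P(\ov v_r(\tau)),\qquad\ov v_r(0)=v_r(0).
\]
These do not depend on $\eta$.

\begin{lemma}\label{lem:free}
For every sufficiently small $\gamma>0$ there is $C_\gamma$ such that, with $\tau_1:=C_\gamma N$, the following hold with probability $1-o(1)$.
\begin{itemize}
\item Part 1. $\ov v_r(\tau)\in\Omega_{a_r}$ for all $r$ and all $\tau\geq0$.
\item Part 2. For $\tau\geq\tau_1$, we have $\mathcal P(\ov{\mathbf v}(\tau))\leq P_*+C\gamma$, and each well has at least $m/10$ particles of its sign within distance $\rho_0/2$.
\item Part 3. For $\tau\leq\tau_1+1$,
\[
\Big\|\frac1m\sum_ra_rQ(\ov v_r(\tau))\Big\|\leq\zeta,\qquad\|\mathcal B(\ov{\mathbf v}(\tau))\|\leq\zeta,\qquad\mathcal G(\ov{\mathbf v}(\tau))\succeq2\zeta^{1/6}I .
\]
\end{itemize}
The constant $C$ does not depend on $\gamma$.
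\end{lemma}
\begin{proof}
{\bf Proof of Part 1.}
Fix a disc centered at $0$ and contained in $\Omega$. All initial points lie in it with probability at least $1-me^{-N^2/C}=1-o(1)$, and then Part 1 follows from Lemma~\ref{lem:landscape}. We condition on this event. The pairs remain i.i.d., and their initial law remains $\Gamma$-invariant.

{\bf Proof of Part 2.}
By symmetry it is enough to study a positive particle. Identify $\R^2$ with $\mathbb C$. The rescaled path $w(\tau):=N\ov v_r(N\tau)$ follows the vector field $-N^2\nabla P(w/N)$. By Eq.~\eqref{eq:PP0}, this field converges to $\nabla\operatorname{Im}(w^3)$ in $C^1$ on compact sets. Along the limiting flow, $\operatorname{Re}(w^3)$ is constant and
\[
\frac{\mathrm d}{\mathrm d\tau}\operatorname{Im}(w^3)=9|w|^4\geq9|\operatorname{Re}(w^3)|^{4/3}.
\]
Choose a compact set of standard Gaussian measure at least $1-\gamma$ on which $\operatorname{Re}(w^3)\neq0$. From this set, the limiting flow reaches $\{\operatorname{Im}(w^3)\geq2\}$ in bounded time and stays in a bounded set until then. By Gr\"onwall's inequality, for large $m$ the corresponding particles reach $\{P\leq-N^{-3}\}$ by time $O_\gamma(N)$.

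On $\Omega\cap\{P\geq P_*+\gamma\}$ the only critical point is the origin, near which $\|\nabla P\|\geq\rho^2$ and $|P|\leq2\rho^3$. So $\|\nabla P\|^2\geq c_\gamma|P|^{4/3}$ on this set, for some $c_\gamma>0$. From then on, the positive quantity $(-P)^{-1/3}\leq N$ decreases at rate at least $c_\gamma/3$ until $P\leq P_*+\gamma$. Hence, for a suitable $C_\gamma$, each particle satisfies $a_rP(\ov v_r(\tau_1))\leq P_*+\gamma$ with probability at least $1-\gamma$.

For small $\gamma$, such a particle is within $\rho_0/2$ of a well. It stays within that distance of the same well, because $a_rP$ decreases along the flow. By rotation invariance, the three wells of its sign are equally likely. There are $m/2$ independent particles of each sign, so Hoeffding's inequality gives Part 2.

{\bf Proof of Part 3.}
Let $(a,v)$ be the sign and the position at time $\tau$ of a uniformly chosen member of a pair. Its law is invariant under $(a,v)\mapsto(a\det g,gv)$ for $g\in\Gamma$. The reflection that fixes $\xi_j$ preserves $Q_{j,l}$ and negates both $a$ and $P$. Therefore
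\[
\E[aQ(v)]=0,\qquad\E[Q'(v)\nabla P(v)]=0 .
\]
The vector fields have bounded divergence on the unit disc, so $v$ has density at most $CN^2e^{C\tau}$. Thus $\omega(v)\geq N^{-2}e^{-C\tau}/C$ with probability at least $1/2$. By $\Gamma$-invariance, Lemma~\ref{lem:gram} and Eq.~\eqref{eq:scales},
\[
\E[Q'(v)Q'(v)^\top]\succeq C^{-1}N^{-8}e^{-C\tau}I\succeq3\zeta^{1/6}I\qquad\text{for }\tau\leq\tau_1+1 .
\]
Each entry of the three empirical quantities is an average of $m/2$ i.i.d.\ bounded terms that are $O(1)$-Lipschitz in $\tau$. Apply Hoeffding's inequality on a grid of mesh $\zeta^2$, which has $m^{o(1)}$ points. All three quantities are then within $\zeta$ of their means on the whole interval, except with probability $m^{o(1)}\exp(-m\zeta^2/C)=o(1)$.
\end{proof}

\subsection{Induction: every time is good}

\begin{proof}[Proof of Part 2 of Theorem~\ref{thm:lower_lambda}]
Let $\gamma$ be a small absolute constant, chosen at the end, and work on the event of Lemma~\ref{lem:free}. Fix any admissible $\eta$. By Part 1 of Lemma~\ref{lem:onestep}, it suffices to prove that every time is good. Time $0$ is good. Let $t_1:=\lceil\tau_1/h\rceil$, so that $ht_1\in[\tau_1,\tau_1+1]$.

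{\bf Before time $t_1$.}
Let $d_r(t):=v_r(t)-\ov v_r(ht)$ and $D_t^2:=\frac1m\sum_r\|d_r(t)\|^2$. Suppose that $t<t_1$ and that all times up to $t$ are good. By Part 2 of Lemma~\ref{lem:onestep} and $h=O(\zeta)$,
\[
d_r(t+1)=d_r(t)-ha_r\big(\nabla P(v_r(t))-\nabla P(\ov v_r(ht))+Q'(v_r(t))^\top\mu(t)+O(\zeta)\big).
\]
Squaring and averaging, we get
\[
D_{t+1}^2\leq D_t^2+Ch(D_t^2+\zeta)-2h\Big\langle\mu(t),\frac1m\sum_ra_rQ'(v_r(t))d_r(t)\Big\rangle .
\]
Taylor's theorem and Part 3 of Lemma~\ref{lem:free} give
\[
\frac1m\sum_ra_rQ'(v_r(t))d_r(t)=\frac1m\sum_ra_r\big(Q(v_r(t))-Q(\ov v_r(ht))\big)+O(D_t^2)=\frac{\mu(t)}K+O(\zeta+D_t^2).
\]
The contribution $-2h\|\mu(t)\|^2/K$ is nonpositive. So $D_{t+1}^2\leq D_t^2+Ch(D_t^2+\zeta)$, and the same holds at all earlier steps. Since $D_0=0$, Eq.~\eqref{eq:scales} yields
\[
\max\{D_t^2,D_{t+1}^2\}\leq\zeta e^{C(\tau_1+1)}\leq\zeta^{2/3}.
\]
The summands defining $\mathcal G$ and $\mathcal B$ are Lipschitz on the unit disc. Part 3 of Lemma~\ref{lem:free} therefore gives
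\[
\mathcal G(\mathbf v(t))\succeq\zeta^{1/6}I,\qquad\|\mathcal B(\mathbf v(t))\|\leq C\zeta^{1/3}.
\]
By Part 3 of Lemma~\ref{lem:onestep} with $\sigma=\zeta^{1/6}$, time $t+1$ is good when $m$ is large.

{\bf At time $t_1$.}
Since $D_{t_1}\leq\zeta^{1/3}$, all but $o(m)$ neurons are within $\rho_0/2$ of their particles. By Part 2 of Lemma~\ref{lem:free}, $\mathbf v(t_1)$ is settled and $\mathcal P(\mathbf v(t_1))\leq P_*+C\gamma$.

{\bf After time $t_1$.}
Suppose that $t\geq t_1$ and that all times up to $t$ are good. By Part 2 of Lemma~\ref{lem:onestep}, $\mathbf v(t)$ is settled. So $\mathcal G(\mathbf v(t))\succeq\sigma_0I$ by Eq.~\eqref{eq:settled}. Parts 1 and 4 of Lemma~\ref{lem:onestep} give
\[
\mathcal P(\mathbf v(t))\leq\mathcal P(\mathbf v(t_1))+O(\zeta)\leq P_*+C\gamma .
\]
By Part 2 of Lemma~\ref{lem:landscape}, applied to both signs,
\[
\|\mathcal B(\mathbf v(t))\|^2\leq\frac Cm\sum_r\|\nabla P(v_r(t))\|^2\leq C\big(\mathcal P(\mathbf v(t))-P_*\big)\leq C\gamma .
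\]
The constants $C$, $\sigma_0$ and $\mu_0$ do not depend on $\gamma$, $m$, $\eta$ or $t$. Choose $\gamma$ with $\sqrt{C\gamma}\leq\sigma_0\mu_0/6$. For large $m$, Part 3 of Lemma~\ref{lem:onestep} with $\sigma=\sigma_0$ shows that time $t+1$ is good. This completes the induction.
\end{proof}

\end{document}
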